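# The price of burn-in in first-order optimization: optimal averaging and the role of the root locus

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how many noisy gradients a weighted average of iterates must sacrifice in order to forget the initial condition. For any time-invariant first-order method applied to strongly convex quadratic problems, we show that reducing the bias by a factor $\varepsilon$ costs $\tau\log(1/\varepsilon)$ samples to leading order, where $\tau$ is determined by the harmonic measure of the root locus. Among heavy-ball algorithms, a moving window is optimal only for Polyak's parameters. Every other stable tuning admits an average that retains the linear rate of the iterates and has variance $O(1/t)$. For condition number $\kappa$ and an arbitrary initial state, the infimum of $\tau$ is $(\sqrt\kappa-1/\sqrt\kappa)/\pi$ over heavy-ball algorithms, and it is exactly half of this value over methods with any finite memory. The best moving window loses about $\sqrt\kappa/2$. For the heavy-ball algorithm started from rest, additional momentum makes $\tau$ arbitrarily small.**

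Index Terms— **Heavy-ball method, iterate averaging, noisy gradients, fundamental limitations, harmonic measure.**

## I. Introduction

The heavy-ball method [1] accelerates gradient descent on quadratic problems, but it also amplifies noise [2]. Averaging the iterates is the classical remedy [3]. Samuelson and Jovanović [4] analyzed this remedy for Polyak's rate-optimal parameters. They found that a window of fixed length preserves linear convergence but leaves a positive variance, whereas the average of all iterates has vanishing variance and a bias of order $1/t$.

The usual compromise is to discard a burn-in period and average the remaining iterates. Sharp risk bounds for this scheme are available for least-squares regression [5], [6], and exact finite-window laws for momentum methods are derived in [7]. Other weights have been considered in [8], [9], and signed combinations of iterates are classical in noiseless problems [10]. These works analyze particular families of weights. Gradient transport [11] combines linear decay of the bias with variance $O(1/t)$, but it does so by making the algorithm time-varying.

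The window in [4] is only one choice of weights, and Polyak's parameters were designed for the last iterate. In this paper, we ask whether either is the right choice once the output is an average. We first find the best trade-off between bias and variance over all real weights, and we then optimize this trade-off over the algorithm. The window turns out to be optimal for Polyak's parameters, but the two together are not optimal. This contrasts with the noiseless setting, in which no time-invariant method converges faster than Polyak's [12], [13].

Several of our tools are classical. Minimum-variance averages are described by Christoffel functions (see [14]), and Blaschke products that are small on a compact set arise in the theory of widths [15]. Our bounds over all algorithms combine the conformal map of gain-margin optimization [12], [13] with an argument in the spirit of analytic capacity [16].

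Section II formulates the problem, Section III states the results, and Section IV evaluates them on an example. Section V discusses limitations, and the appendix contains the proofs.

Notation: The open unit disc is $\mathbb D$. For functions on the unit circle, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to normalized arc length, so the norm of a polynomial is the Euclidean norm of its coefficients. We write $K_T(z):=1+z+\cdots+z^{T-1}$.

## II. Motivation and background

Let $f(x)=\frac12x^TQx$, where $mI\preceq Q\preceq LI$, $m>0$, and $\kappa:=L/m>1$. The minimizer has been translated to the origin. We consider methods with memory $\ell\ge1$,

$$x^{t+\ell}=\sum_{j=0}^{\ell-1}\Big(\beta_jx^{t+j}-\alpha_j\big(\nabla f(x^{t+j})-w^{t+j}\big)\Big),\qquad\sum_j\beta_j=1, \tag{1}$$

where $w^t$ is zero-mean white noise with identity covariance. The real polynomials $D(z):=z^\ell-\sum_j\beta_jz^j$ and $N(z):=\sum_j\alpha_jz^j$ are assumed to be coprime.

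The heavy-ball algorithm has $D=(z-1)(z-\beta)$ and $N=\alpha z$, with $\alpha>0$ and $0<\beta<1$. Up to a scaling of the noise, this is the model of [4]. Polyak's parameters are

$$\beta=\rho_\star^2,\qquad\alpha=\frac{(1+\rho_\star)^2}{L},\qquad\rho_\star:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=:e^{-r_\star}. \tag{2}$$

The output at time $t$ is

$$\bar x^t=\sum_{k=0}^ta_kx^k,\qquad A(z):=\sum_{k=0}^ta_kz^k,\qquad A(1)=1. \tag{3}$$

The weights $a_k$ are deterministic and may be negative. They may depend on $t$, $m$, $L$, and the method, but not on $Q$.

### A. Modal decomposition

The component of $x^t$ along an eigenvector of $Q$ with eigenvalue $\lambda$ obeys a scalar recursion with characteristic polynomial $\chi_\lambda:=D+\lambda N$. With $\varphi:=-D/N$, the *root locus* and the convergence rate of the iterates are

$$E:=\bigcup_{\lambda\in[m,L]}\{z:\chi_\lambda(z)=0\}=\varphi^{-1}([m,L]),\qquad\rho:=\max_{z\in E}|z|.$$

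We consider only stable methods, i.e., $\rho<1$. It is known that $\rho\ge\rho_\star$ [12], [13].

Polynomial division gives

$$A=\chi_\lambda q_\lambda+R_\lambda,\qquad\deg R_\lambda<\ell,\qquad u_\lambda:=Nq_\lambda. \tag{4}$$

Interpreting $z$ as the time shift, we see that the modal component of $\bar x^t$ is $\sum_kR_{\lambda,k}x^k+\sum_ku_{\lambda,k}w^k$. The remainder therefore determines the bias, and the quotient determines the variance.

### B. Convergence rate

We treat two deterministic initializations:

- **(F)** The method is any of the form (1), and the state $(x^0,\ldots,x^{\ell-1})$ is free, as in [4].
- **(R)** The method is a heavy-ball algorithm started from rest, $x^1=x^0$.

The bias $B^t$ is the supremum of $\|\mathbb E\bar x^t\|$ over $Q$ and over initial states of unit norm in case (F), or over $\|x^0\|=1$ in case (R). By (4),

$$B^t=\max_{\lambda\in[m,L]}\|R_\lambda\|\ \text{ in (F)},\qquad B^t=\max_{\lambda\in[m,L]}|R_\lambda(1)|\ \text{ in (R)}.$$

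An *averaging scheme* specifies weights for each $t$. It has *exponent* $r>0$ if $B^t\le e^{-rt+o(t)}$.

### C. Noise amplification

The variance of the output is $V^t=\sum_i\|u_{\lambda_i}\|^2$, where $\lambda_i$ are the eigenvalues of $Q$. The benchmark for $t$ noisy gradients is $\operatorname{trace}(Q^{-2})/t$ [3]. We therefore define the *effective sample size* and the *efficiency* by

$$t_{\rm eff}:=\frac{\operatorname{trace}(Q^{-2})}{V^t},\qquad\mathrm{eff}:=\liminf_{t\to\infty}\frac{t_{\rm eff}}t.$$

Among moving windows with exponent $r\le\log(1/\rho)$, whose length may depend on $t$, the best efficiency is

$$1-\frac r{\log(1/\rho)}\ \le\ 1-\frac r{r_\star}; \tag{5}$$

see Appendix C. Thus a window loses at least $1/r_\star\approx\sqrt\kappa/2$ samples for each factor $e$ by which it reduces the bias.

## III. Main results

We first identify the constant that replaces $1/\log(1/\rho)$ in (5) when the weights are arbitrary. Let

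$$\Omega:=\mathbb D\ \text{ in (F)},\qquad\Omega:=\{\beta<|z|<1\}\ \text{ in (R)}.$$

In both cases $E\subset\Omega$, because the two heavy-ball roots have product $\beta$. Let $h$ be the continuous function on $\overline\Omega$ that is harmonic in $\Omega\setminus E$, equals one on $E$, and vanishes on $\partial\Omega$. It exists because every point of $E$ lies on a nondegenerate arc in $E$ [17]. We define

$$\tau:=\lim_{x\uparrow1}\frac{h(x)}{1-x}>0, \tag{6}$$

and write $\tau_F$ or $\tau_R$ when the initialization matters.

The uniform average has bias $O(1/t)$. Theorem 1 gives the price of an additional factor $\varepsilon$.

**Theorem 1:** Fix a stable method, one of the two initializations, and $\eta\in(0,1)$. The following statements hold for all sufficiently small $\varepsilon>0$, with $\Lambda:=\log(1/\varepsilon)$.

(a) For every $t\ge1$, all weights with $B^t\le\varepsilon/t$, and every $Q$,

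$$t_{\rm eff}\le\max\{t-\tau\Lambda,0\}+\eta\Lambda.$$

(b) There is a real sequence $\sigma_k$, independent of $t$ and $Q$, such that for all $t\ge(1+\eta)\Lambda/\log(1/\rho)$ the weights $a_k=\sigma_k/(\sigma_0+\cdots+\sigma_t)$ satisfy

$$B^t\le\varepsilon/t,\qquad t_{\rm eff}\ge t-(1+\eta)\tau\Lambda\quad\text{for every }Q.$$

The average in (b) requires only a running weighted sum. In case (F), $\sigma_k$ is the step response of an all-pass filter. Ordinary burn-in is the special case in which this filter is a pure delay. A delay attenuates all modes of the same modulus equally, whereas a general filter can concentrate its attenuation on $E$.

**Corollary 1:** Every averaging scheme with exponent $r$ satisfies $\mathrm{eff}\le\max\{1-\tau r,0\}$ for every $Q$. If $r\le\log(1/\rho)$, then some scheme with exponent $r$ attains

$$\mathrm{eff}=1-\tau r\quad\text{for every }Q. \tag{7}$$

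Theorem 2 compares (7) with (5).

**Theorem 2:** (a) For either initialization, $\tau\le1/\log(1/\rho)$, with equality if and only if $E$ contains the circle $|z|=\rho$. Among heavy-ball algorithms, equality holds precisely for the parameters (2).

(b) Let $\kappa\ge2$, $0<r<r_\star$, and $\rho=e^{-r}$. The heavy-ball algorithm with $\beta=\rho^2$ and $\alpha=(1+\rho)^2/L$ has rate $\rho$ and satisfies

$$\tau_R\ \le\ \frac1r\operatorname{sech}\left(\frac\pi2\sqrt{\Big(1-\frac1\kappa\Big)\Big(\frac{r_\star^2}{r^2}-1\Big)}\right)\ <\ \frac1{r_\star}. \tag{8}$$

For Polyak's parameters, no weights improve on (5), and retaining the rate $\rho_\star$ forces zero efficiency. Every other stable tuning admits an average that has the linear rate of its iterates and positive efficiency.

Part (b) improves on all moving windows at every exponent $r<r_\star$. A window loses at least the fraction $r/r_\star$ of the samples. By (7) and (8), a start from rest allows this fraction to be exponentially small in $r_\star/r$. In particular, $\inf\tau_R=0$.

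When the initial state is free, no amount of memory removes the loss.

**Theorem 3:** Let $\omega:=\sqrt\kappa-1/\sqrt\kappa$. Over stable methods,

$$\inf_{\text{heavy-ball}}\tau_F=\frac\omega\pi,\qquad\inf_{\text{all methods (1)}}\tau_F=\frac\omega{2\pi}. \tag{9}$$

In case (F), every method and every averaging scheme therefore obey

$$\mathrm{eff}\le\max\Big\{1-\frac{\kappa-1}{2\pi\sqrt\kappa}\,r,\ 0\Big\},$$

and the coefficient of $r$ cannot be increased. For large $\kappa$, the constants in (9) improve on the best window by the factors $\pi/2$ and $\pi$. Additional memory cannot improve the rate $\rho_\star$, but it halves the price of burn-in.

## IV. An example

We take $\kappa=10^4$, as in [4], so that $\rho_\star=99/101$ and $1/r_\star\approx50.0$. With Polyak's parameters, each factor $e$ in the bias asymptotically costs $50.0$ samples, even with the best weights and a start from rest. For a free initial state, the two infima in (9) are $31.8$ and $15.9$.

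Table I evaluates (5), (7), and (8) for a start from rest. At half of the optimal exponent, the best window discards half of the samples, whereas the tuning $\beta=99/101$ with the weights of Theorem 1 loses less than $14\%$.

| $r/r_\star$ | efficiency of the best window | efficiency with Theorem 2(b) | $\tau_R$ |
|---|---|---|---|
| $3/4$ | $0.25$ | $\ge0.52$ | $\le31.5$ |
| $1/2$ | $0.50$ | $\ge0.86$ | $\le13.2$ |
| $1/4$ | $0.75$ | $\ge0.995$ | $\le0.92$ |

TABLE I: Efficiency at a prescribed exponent $r$ for $\kappa=10^4$.

## V. Concluding remarks

The number of samples that an average must give up in order to forget its initialization is determined by a harmonic measure of the root locus. This characterization gives the exact trade-off between linear rate and efficiency up to the rate of the iterates, as well as sharp limits over all methods (1).

Our results concern quadratic problems with additive noise, and they are asymptotic as $\varepsilon\to0$ with the method fixed. The methods that we use to approach (9) have $\rho\to1$, so their advantage appears only over long horizons. We have not determined the optimal efficiency for $r>\log(1/\rho)$. The limits (9) do not apply to time-varying or specially initialized methods such as those of [11].

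## Appendix

### A. Preliminary lemmas

Let $\rho_1:=(1+\rho)/2$. Constants may depend on the method, $m$, $L$, and the tolerances $\eta$ and $\delta$, but not on $t$, $\varepsilon$, $\lambda$, or the weights.

To treat both initializations together, let $\mathcal T$ be the identity in case (F), and in case (R) let

$$(\mathcal Tg)(z):=g(z)-\frac{1-z}{1-\beta/z}\,g(\beta/z).$$

In case (R), we call a function *symmetric* if it is invariant under $z\mapsto\beta/z$. An example is $\varphi(z)=(1+\beta-z-\beta/z)/\alpha$. The operator $\mathcal T$ annihilates $1-z$ and commutes with multiplication by symmetric functions.

**Lemma 1:** On $E$, both $|\mathcal TA|$ and $|\mathcal TR_\lambda|$ are at most $CB^t$. For every open set $U$ with $E\subset U\subset\Omega$, we have $B^t\le C_U\sup_U|\mathcal TA|$. In addition, $\|R_\lambda\|\le C\max_k|a_k|$.

*Proof:* For a cycle that winds once around each point of $E$, Hermite's formula gives

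$$R_\lambda(z)=\frac1{2\pi i}\oint\frac{A(\zeta)}{\chi_\lambda(\zeta)}\,\frac{\chi_\lambda(\zeta)-\chi_\lambda(z)}{\zeta-z}\,d\zeta.$$

The circle $|\zeta|=\rho_1$ yields the last claim. In case (F), a cycle in $U\setminus E$ yields the second claim, and the first follows from $A(z)=R_{\varphi(z)}(z)$ on $E$.

In case (R), $R_\lambda-R_\lambda(1)$ is a constant multiple of $1-z$, so $\mathcal TR_\lambda=R_\lambda(1)(z^2-\beta)/(z-\beta)$. For $z\in\Omega$, the zeros of $\chi_{\varphi(z)}$ are $z$ and $\beta/z$. Hence

$$(\mathcal TA)(z)=R_{\varphi(z)}(1)\,\frac{z^2-\beta}{z-\beta},$$

which gives the first claim. Since $R_\lambda(1)$ is a polynomial in $\lambda$, the function $R_{\varphi(z)}(1)$ is analytic in $\Omega$. The second claim follows from the maximum principle on a smaller neighborhood of $E$ whose boundary avoids $\pm\sqrt\beta$. ∎

**Lemma 2:** For each $\delta\in(0,1)$ there are $p>0$, a neighborhood $U$ of $E$, and a function $b$ analytic near $\overline\Omega$ with the following properties. The function $b$ is real on the real axis, unimodular on $\partial\Omega$, and symmetric in case (R). Its zeros in $\Omega$ lie in $E$, and $b(1)=1$. Moreover,

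$$|b'(1)-p\tau|\le\delta p\tau,\qquad|b|\le e^{-(1-\delta)p}\ \text{ on }U,\qquad|b|\ge e^{-(1+\delta)ph}\ \text{ on }|z|=\rho_1.$$

*Proof:* In case (F), let $Z(z):=z$. In case (R), $\varphi$ maps $\Omega$ two-to-one onto the interior of an ellipse with vertex $\varphi(1)=0$. Let $Z$ be $\varphi$ followed by a conformal map of this interior onto $\mathbb D$ that respects conjugation and sends $0$ to $1$. This map extends analytically across the ellipse.

In both cases $h=\tilde h\circ Z$, where $\tilde h$ is the corresponding function for $Z(E)$ in $\mathbb D$. It is superharmonic and vanishes on the unit circle. The Riesz representation [17] gives a finite positive measure $\mu$ on $Z(E)$, invariant under conjugation, such that

$$\tilde h(z)=\int\log\left|\frac{1-\bar\zeta z}{z-\zeta}\right|d\mu(\zeta),\qquad\tau=Z'(1)\int\frac{1-|\zeta|^2}{|1-\zeta|^2}\,d\mu(\zeta).$$

Approximate $\mu$ weakly by conjugation-invariant measures that place mass $1/p$ at each of finitely many points $\zeta_i\in Z(E)$, with repetitions allowed. Set

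$$b:=\prod_i\frac{Z-\zeta_i}{1-\bar\zeta_iZ}.$$

Then $b'(1)/p\to\tau$, and $-p^{-1}\log|b|\to h$ uniformly on compact subsets of $\Omega\setminus E$. Since $h>0$ on $|z|=\rho_1$, the first and third inequalities hold for a sufficiently accurate approximation. The second holds on the boundary of $U:=\{h>1-\delta/2\}$, and hence on $U$. ∎

For this fixed $b$ and integers $j,T\ge0$, define

$$\Phi:=b^j,\qquad s:=jb'(1),\qquad M_T:=\frac{\Phi-z^T}{1-z}.$$

**Lemma 3:** Uniformly in $T$, we have $\|M_T\|^2=|T-s|+O(1+\sqrt j)$.

*Proof:* The phase of $b(e^{i\theta})$ is $b'(1)\theta+O(\theta^2)$ on $[-\pi,\pi]$. Thus $|\Phi-e^{is\theta}|\le\min\{2,Cj\theta^2\}$, and $|\Phi-z^T|^2$ differs from $2-2\cos((T-s)\theta)$ by at most twice this amount. The claim follows from $|1-e^{i\theta}|^{-2}=\theta^{-2}+O(1)$ and

$$\int_{\mathbb R}\frac{\min\{2,Cj\theta^2\}}{\theta^2}\,d\theta=O(\sqrt j),\qquad\frac1{2\pi}\int_{\mathbb R}\frac{2-2\cos(x\theta)}{\theta^2}\,d\theta=|x|.\qquad∎$$

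### B. Proof of Theorem 1

*Proof of (a):* Fix $\lambda$ and omit it as a subscript. By (4), $\lambda u(1)=1-R(1)=1+O(\varepsilon/t)$. Define

$$\nu:=\frac{u(1)^2}{\|u\|^2},\qquad y:=\frac{\nu u}{u(1)},\qquad\text{so that}\quad y(1)=\|y\|^2=\nu.$$

Since $\deg u<t$, we have $\nu\le t$ and $1/(\lambda^2\|u\|^2)=\nu+O(\varepsilon)$. It therefore suffices to bound $\nu$ uniformly in $\lambda$. We may assume that $t-\nu<\tau\Lambda$, since otherwise there is nothing to prove. As $\|y-K_t\|^2=t-\nu$, the polynomial $S:=(1-z)y$ then satisfies $\|S\|=O(\sqrt\Lambda)$.

We first show that $\mathcal Ty$ is small on $|z|=\rho_1$. By (4),

$$\chi\,\mathcal Ty=\frac\nu{u(1)}\,N\,\mathcal T(A-R),$$

and this is $O(\varepsilon)$ on $E$ by Lemma 1. Let $g:=\chi S$ in case (F), and in case (R) let

$$g:=(1-z)(1-\beta/z)^2\chi\,\mathcal Ty=\chi\big[(1-\beta/z)^2S(z)-(1-z)^2S(\beta/z)\big].$$

Then $g$ is analytic on $\overline\Omega$, its $L^2$ norm on $\partial\Omega$ is $O(\sqrt\Lambda)$, and $|g|\le C\varepsilon$ on $E$.

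Let $H\ge0$ be the harmonic function in $\Omega$ with boundary values $\frac12\log(1+|g|^2)$. The maximum principle in $\Omega\setminus E$ gives $\log|g|\le H+h\log(C\varepsilon)$. At points of $|z|=\rho_1$, the harmonic measure of $\Omega$ has bounded density, so Jensen's inequality gives $e^{H}=O(\sqrt\Lambda)$. Hence

$$|\mathcal Ty|\le C\sqrt\Lambda\,e^{-\Lambda h}\qquad\text{on }|z|=\rho_1. \tag{10}$$

Take $b$ from Lemma 2, and let $j\ge0$ be the largest integer with $(1+\delta)jp\le(1-\delta)\Lambda$ and $s\le t$. Then $|\Phi|\ge e^{-(1-\delta)\Lambda h}$ on $|z|=\rho_1$, and

$$s\ge\min\Big\{t,\ \frac{(1-\delta)^2}{1+\delta}\tau\Lambda\Big\}-b'(1). \tag{11}$$

Since $\bar\Phi=1/\Phi$ on the unit circle,

$$\langle y,M_t\rangle=\frac1{2\pi i}\oint_{|z|=1}y\,\frac{\Phi^{-1}-z^{-t}}{z-1}\,dz.$$

The integrand is analytic on $\rho_1\le|z|\le1$. We move the contour to $|z|=\rho_1$ and split the integral into three terms.

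1. The term with $z^{-t}$ is the coefficient of $z^{t-1}$ in $y/(1-z)$, which equals $\nu$.
2. The integral of $\mathcal Ty/((z-1)\Phi)$ tends to zero with $\varepsilon$, by (10).
3. The integral of $(y-\mathcal Ty)/((z-1)\Phi)$ vanishes in case (F). In case (R), its integrand is $-S(\beta/z)/((1-\beta/z)^2\Phi)$. Moving the contour back to the unit circle shows that it is $O(\sqrt\Lambda)$.

Consequently,

$$\nu-O(\sqrt\Lambda)\le\|y\|\,\|M_t\|\le\tfrac12\big(\nu+\|M_t\|^2\big).$$

Lemma 3 now gives $\nu\le t-s+O(\sqrt\Lambda)$. For small $\delta$, (11) completes the proof. ∎

*Proof of (b):* We use the inequality $\tau\le1/\log(1/\rho)$, which is proved independently in Appendix D. Let $j:=\lceil(1+\delta)\Lambda/((1-\delta)p)\rceil$. For small $\delta$ and then small $\varepsilon$,

$$|\Phi|\le\varepsilon^{1+\delta}\ \text{ on }U,\qquad s\le(1+\eta/2)\tau\Lambda,\qquad d:=t-s\ge\eta t/4.$$

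*Weights.* Expand $W:=\Phi/(1-z)^2=\sum_kW_kz^k$ in $\Omega$. In case (F), let $X:=0$. In case (R), define the symmetric function

$$X(z):=\sum_{k\ge1}W_{-k}\big(z^{-k}+(z/\beta)^k\big).$$

Since $|W|\le(1-\beta)^{-2}$ on $|z|=\beta$, Parseval's identity on this circle shows that the coefficients of $X$ have $\ell^2$ norm $O(1)$. In both cases $W-X$ has no negative powers, and we define

$$\Sigma(z)=\sum_{k\ge0}\sigma_kz^k:=(1-z)(W-X)=\frac\Phi{1-z}-(1-z)X.$$

We claim that, for all integers $T\ge s$,

$$\sum_{k\ge0}(\sigma_k-\mathbf 1_{k\ge s})^2=O(\sqrt\Lambda),\qquad\sum_{k=0}^{T-1}\sigma_k=T-s+O(\sqrt\Lambda). \tag{12}$$

The coefficients of $(1-z)X$ have bounded $\ell^2$ norm and bounded partial sums, so it suffices to prove (12) for the coefficients of $\Phi/(1-z)$. For these, the first sum is at most $\|M_{\lceil s\rceil}\|^2$. Because $M_T-K_T=M_0$, the second sum equals

$$\langle M_T,K_T\rangle=\tfrac12\big(\|M_T\|^2+T-\|M_0\|^2\big).$$

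Both estimates now follow from Lemma 3.

Let $Y:=\sum_{k\le t}\sigma_kz^k$, so that $A=Y/Y(1)$. Using (12) with $T=\lceil s\rceil$ and $T=t+1$, we obtain $\sup_k|\sigma_k|=O(\Lambda^{1/4})$ and

$$Y(1)=d+O(\sqrt\Lambda),\qquad\|Y\|^2=d+O(\sqrt\Lambda),\qquad\|(1-z)Y\|^2=O(\sqrt\Lambda). \tag{13}$$

*Bias.* Choose $\rho_2\in(\rho,1)$ so close to $\rho$ that $\rho_2^t\le\varepsilon^{1+\eta/2}$ for all admissible $t$. Shrink $U$ so that $|z|<\rho_2$ on $U$, and also $|\beta/z|<\rho_2$ in case (R). On $U$,

$$\mathcal T\Sigma=\Phi\,\mathcal T\Big(\frac1{1-z}\Big)=O(\varepsilon^{1+\delta}),\qquad\mathcal T(\Sigma-Y)=O(\Lambda^{1/4}\rho_2^t).$$

Since $Y(1)\ge\eta t/8$, Lemma 1 gives $B^t\le\varepsilon/t$ for small $\varepsilon$.

*Variance.* By Lemma 1, $\tilde Y:=Y-Y(1)R_\lambda$ differs from $Y$ in at most $\ell$ coefficients, each by $O(\Lambda^{1/4})$. Thus $\tilde Y$ satisfies both norm estimates in (13). On the unit circle, $|N/\chi_\lambda|^2$ is a smooth even function of the angle, and hence it equals $\lambda^{-2}+O(|1-z|^2)$. Since $u_\lambda=N\tilde Y/(\chi_\lambda Y(1))$,

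$$\lambda^2\|u_\lambda\|^2=\frac{\|\tilde Y\|^2+O(\|(1-z)\tilde Y\|^2)}{Y(1)^2}. \tag{14}$$

By (13), the reciprocal of this expression is $d+O(\sqrt\Lambda)\ge t-(1+\eta)\tau\Lambda$. Summation over the eigenvalues of $Q$ completes the proof. ∎

### C. Proofs of Corollary 1 and of (5)

*Proof of Corollary 1:* For the upper bound, apply Theorem 1(a) with $\Lambda=r't$, where $r'<r$. Let $t\to\infty$, and then let $\eta\to0$ and $r'\to r$.

For attainability, Theorem 1(b) with $\Lambda=rt/(1+\eta)$ gives $B^t\le e^{-rt/(1+\eta)}$ and $t_{\rm eff}\ge(1-\tau r)t$ for large $t$. Let $\eta$ tend to zero sufficiently slowly with $t$. ∎

*Proof of (5):* A window of length $d$ that starts at $s=t-d+1$ has $A=z^sK_d/d$. Formula (14) gives $t_{\rm eff}=d+O(1)$ for large $d$. This also holds for bounded $d$, because the leading coefficient of $u_\lambda$ is then bounded away from zero.

By Lemma 1, $B^t\le C_\delta(\rho+\delta)^s$ for small $\delta>0$. It remains to show that $\max_E|\mathcal TA|\ge c\rho^s/d$ for large $t$. The functions $K_d$, $1/K_d$, and $K_d'$ are bounded on $|z|\le\rho_1$ uniformly in $d$, which settles case (F).

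In case (R), suppose first that $s$ is large. If $\rho>\sqrt\beta$, the second term of $\mathcal TA$ is negligible at a point of $E$ of modulus $\rho$. Otherwise $E$ lies on $|z|=\sqrt\beta$, where $|\mathcal TA|=2|1-z|\,|\operatorname{Im}(A/(1-z))|$, and the argument of $A/(1-z)$ makes a full turn along an arc of $E$. Finally, for fixed $s$ and $d\to\infty$, the function $d\,\mathcal TA$ tends to $\mathcal T(z^s/(1-z))$. This limit has a pole at $1$, so it cannot vanish identically on $E$. ∎

### D. Proof of Theorem 2

*Proof of (a):* The function $\log|z|/\log\rho-h$ is nonnegative and harmonic in $\rho<|z|<1$, and it vanishes on the unit circle. This gives the inequality. By Hopf's lemma, equality holds if and only if $h=1$ on $|z|=\rho$. A point of this circle that is not in $E$ belongs to the component of $\Omega\setminus E$ adjacent to the unit circle, where $h<1$. This proves the criterion.

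The non-real heavy-ball roots have modulus $\sqrt\beta$. The criterion therefore requires $E$ to be the entire circle of this radius, i.e., $\alpha m=(1-\sqrt\beta)^2$ and $\alpha L=(1+\sqrt\beta)^2$. These equations are equivalent to (2). ∎

*Proof of (b):* Here $E=\{\rho e^{i\theta}:\theta_0\le|\theta|\le\pi\}$, with $\cos^2(\theta_0/2)=(1-1/\kappa)\cosh^2(r/2)$. Since $1-1/\kappa=\operatorname{sech}^2(r_\star/2)$,

$$\theta_0^2\ge4\sin^2\frac{\theta_0}2=4\Big(1-\frac1\kappa\Big)\Big(\sinh^2\frac{r_\star}2-\sinh^2\frac r2\Big)\ge\Big(1-\frac1\kappa\Big)(r_\star^2-r^2). \tag{15}$$

The coordinate $\xi:=\frac\pi{2r}\big(\arg z+i\log(|z|/\rho)\big)$ lifts $\Omega$ to the strip $|\operatorname{Im}\xi|<\pi/2$. It lifts $E$ into the two real rays $|\xi|\ge\xi_0:=\pi\theta_0/(2r)$. The function

$$\frac2\pi\operatorname{Re}\arcsin\frac{\cosh\xi}{\cosh\xi_0}$$

is bounded and continuous on the strip and harmonic off these rays. It equals one on the rays and zero on the boundary of the strip. By the maximum principle for bounded functions, it dominates the lift of $h$.

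For $z=x\uparrow1$ we have $\cosh\xi\sim\pi(1-x)/(2r)$, and hence $\tau_R\le1/(r\cosh\xi_0)$. Together with (15), this is the first inequality in (8). The second follows from $\cosh^2x>1+x^2$ for $x>0$ and from $\frac{\pi^2}4(1-1/\kappa)>1$. ∎

### E. Proof of Theorem 3

Throughout, $\tau=\tau_F$. Let $E^*:=\{1/\bar z:z\in E\}$, and let $G$ be the component of the complement of $E\cup E^*$ in the Riemann sphere that contains the unit circle. We also use the coordinate $v:=(1+z)/(1-z)$. It maps $\mathbb D$ onto the right half-plane and sends $z=1,\infty$ to $v=\infty,-1$.

**Lemma 4:** (a) If $F:G\to\mathbb D$ is analytic, then

$$\tau\ge\frac4\pi\,\frac{|F'(1)|}{1-|F(1)|^2}.$$

(b) Let $\mathcal I$ be a finite union of compact intervals on the imaginary axis, with total length $|\mathcal I|$. If $\max_{z\in E}\operatorname{dist}(v(z),\mathcal I)\to0$ along a sequence of stable methods, then $\limsup\tau\le|\mathcal I|/(2\pi)$.

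*Proof:* (a) After composition with an automorphism of $\mathbb D$, we may assume that $F(1)=0$ and $F'(1)=-c\le0$. The function

$$k(z):=\frac2\pi\operatorname{Re}\big[\arctan F(z)-\arctan F(1/\bar z)\big]$$

is harmonic in $G$ and vanishes on the unit circle. It is less than one because $|\operatorname{Re}\arctan|<\pi/4$ in $\mathbb D$. Thus $k\le h$ in $G\cap\mathbb D$, and $k(x)\sim\frac4\pi c(1-x)$ as $x\uparrow1$.

(b) Enlarge the intervals slightly to an open set $\mathcal I'$, and let $k$ be its harmonic measure in the right half-plane. Then $\min_Ek\to1$ and $h\le k/\min_Ek$. As $z=x\uparrow1$, we have $k\sim|\mathcal I'|/(\pi v)\sim|\mathcal I'|(1-x)/(2\pi)$. ∎

We now prove the four inequalities in (9).

*1) Lower bound for all methods.* The map

$$P(\zeta):=\frac{L+m}2-\frac{L-m}4\Big(\zeta+\frac1\zeta\Big)$$

takes $\mathbb D$ conformally onto the complement of $[m,L]$, with $P(0)=\infty$ and $P(\rho_\star)=0$. Hence $F:=P^{-1}\circ\varphi$ is analytic off $E$ and satisfies $|F|<1$, $F(\infty)=0$, and $F(1)=\rho_\star$.

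The function $zF$ is also analytic off $E$, including at infinity, and the maximum principle gives $|zF|\le\rho<1$. At $z=1$, both $F$ and $zF$ equal $\rho_\star$, and their derivatives differ by $\rho_\star$. One of these derivatives therefore has modulus at least $\rho_\star/2$. Since $\rho_\star/(1-\rho_\star^2)=\omega/4$, Lemma 4(a) gives $\tau\ge\omega/(2\pi)$.

*2) Upper bound for all methods.* In the $v$-plane, consider the segment $\delta+i[-y_0,y_0]$ with $\delta>0$ and $y_0:=(1+2\delta)\omega/2$. Let $F_0$ map its complement conformally onto $\mathbb D$, with $F_0(-1)=0$ and $F_0(\infty)>0$. By uniqueness, $F_0$ respects conjugation. The formula for the Green function of a segment gives

$$\sinh\log\frac1{F_0(\infty)}=\frac{1+\delta}{y_0}<\frac2\omega=\sinh r_\star,$$

so $F_0(\infty)>\rho_\star$.

Let $U$ be the open $\delta/2$-neighborhood of the segment. By Runge's theorem and symmetrization, $F_0$ is a uniform limit of real rational functions $\tilde F$ on the complement of $U$ in the sphere. For a sufficiently accurate approximation,

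$$F_1:=\rho_\star\,\frac{\tilde F-\tilde F(-1)}{\tilde F(\infty)-\tilde F(-1)}$$

satisfies $|F_1|<1$ off $U$.

The real rational function $\varphi(z):=P(F_1(v(z)))$ has a zero at $z=1$ and a pole at $z=\infty$. Writing $\varphi=-D/N$ in lowest terms with $D$ monic therefore defines a method (1). Its root locus corresponds to $\{|F_1|=1\}\subset U$, so the method is stable. Letting $\delta\to0$ in Lemma 4(b) gives $\inf\tau\le\omega/(2\pi)$.

*3) Upper bound for heavy-ball algorithms.* In the coordinate $v$, the characteristic equation is

$$v^2-\frac{2(1-\beta)}{\alpha\lambda}\,v+c_\lambda=0,\qquad c_\lambda:=\frac{2(1+\beta)}{\alpha\lambda}-1, \tag{16}$$

and stability means that $c_L>0$. For $\alpha=2(1+\beta)/(L+m)$, the coefficient $c_\lambda$ ranges over $[1/\kappa,\kappa]$. As $\beta\uparrow1$, the roots tend uniformly to $\pm i\sqrt{c_\lambda}$, and these points fill two intervals of length $\omega$. Lemma 4(b) gives $\inf\tau\le\omega/\pi$.

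*4) Lower bound for heavy-ball algorithms.* We first find a continuous branch of roots of (16) whose modulus varies by at least $\omega$. Every branch is injective, because $\lambda=\varphi(z)$. We use the identity $c_m=\kappa c_L+\kappa-1$.

Suppose that the two roots have equal modulus at some $\lambda_0\in[m,L]$. In the closed upper half-plane, follow the root of larger modulus on $[m,\lambda_0]$ and the root of smaller modulus on $[\lambda_0,L]$. The moduli at the endpoints differ by at least $\sqrt{c_m}-\sqrt{c_L}$. This is at least $\omega$, since the Cauchy–Schwarz inequality gives

$$\sqrt{c_L}+\omega=\sqrt{\tfrac1\kappa}\,\sqrt{\kappa c_L}+\sqrt{\tfrac{\kappa-1}\kappa}\,\sqrt{\kappa-1}\le\sqrt{c_m}.$$

Otherwise the roots are real and distinct for all $\lambda$. The roots in $z$ have product $\beta$, so they share a fixed sign and move in opposite directions. Let $v_1$ be the decreasing root of (16), and let $v_2$ be the increasing one.

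- If the roots in $z$ are positive, then $\alpha L<(1-\sqrt\beta)^2<1-\beta$. The formula for $v_1+v_2$ gives $v_1(m)-v_1(L)\ge2(1-\beta)(\kappa-1)/(\alpha L)\ge\kappa-1$.
- If they are negative, then $0<v_2<1$. The formula for $v_1v_2$ gives $v_1(m)-v_1(L)\ge(c_m-c_L)/v_2(L)\ge\kappa-1$.

Since $\kappa-1\ge\omega$, the required branch exists in all cases.

The image $\Gamma$ of this branch is a Jordan arc in the open right half-plane. Hence $\Gamma^2:=\{v^2:v\in\Gamma\}$ is a Jordan arc that avoids $0$. Let $\Psi$ map the complement of $\Gamma^2$ conformally onto $\mathbb D$, with $\Psi(\zeta)\sim c_0/\zeta$ at infinity and $c_0>0$. Set $c_1:=\Psi(0)\ne0$.

For each $\zeta_0\in\Gamma^2$, the function $\xi\mapsto c_0/(\Psi^{-1}(\xi)-\zeta_0)$ is univalent in $\mathbb D$, with value $0$ and derivative $1$ at the origin. By Koebe's growth theorem [18], its modulus lies between $|\xi|/(1+|\xi|)^2$ and $|\xi|/(1-|\xi|)^2$. At $\xi=c_1$, this reads

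$$\sqrt{c_0/|c_1|}\,(1-|c_1|)\le\sqrt{|\zeta_0|}\le\sqrt{c_0/|c_1|}\,(1+|c_1|).$$

Since $|v|$ varies by at least $\omega$ on $\Gamma$, we obtain $\omega\le2\sqrt{c_0|c_1|}$.

The function $g:=\Psi\,(\Psi-c_1)/(1-\bar c_1\Psi)$ has modulus less than one, and its only zeros are simple zeros at $0$ and $\infty$. For a fixed $\zeta_0\in\Gamma^2$, the function $g(\zeta)(\zeta-\zeta_0)^2/\zeta$ is analytic and zero-free on the simply connected complement of $\Gamma^2$. It thus has an analytic square root $g_1$. The function

$$F:=\frac{v\,g_1(v^2)}{v^2-\zeta_0}$$

is analytic off $\Gamma\cup(-\Gamma)$ and satisfies $F^2=g(v^2)$. Because $E$ is invariant under conjugation, $-\Gamma\subset v(E^*)$. As a function of $z$, therefore, $F$ maps $G$ into $\mathbb D$.

Finally, $|F|\sim\sqrt{c_0|c_1|}/|v|$ and $|v|\sim2/|1-z|$ as $z\to1$. Thus $F$ vanishes at $z=1$, and its derivative there has modulus at least $\omega/4$. Lemma 4(a) gives $\tau\ge\omega/\pi$. ∎
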